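\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}

\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\No}{\mathbb{N}_0}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Ass}{Ass}
\DeclareMathOperator{\Ann}{Ann}

\begin{document}
\begin{frontmatter}

\title{Controlled Invariance in Linear Systems\\
over Commutative Noetherian Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For linear systems over a ring, as for max-plus linear systems, the
fixed-point algorithm for the maximal controlled invariant need not
terminate. Computing this invariant over rings more general than principal
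ideal domains is a long-standing problem. We prove that, over every
commutative Noetherian ring, the limit of the algorithm is the maximal
controlled invariant submodule, and that termination is governed by the
associated primes of a single module. We then consider finitely presented
commutative algebras over $\Z$, $\Q$, or a finite field, which cover systems
with rational coefficients and any number of noncommensurate delays. Over
these rings we (i) compute the maximal controlled invariant submodule,
(ii) decide whether the fixed-point algorithm terminates, and (iii) decide
disturbance decoupling by dynamic state feedback. In contrast, disturbance
decoupling by static state feedback is undecidable for systems with two
noncommensurate delays.
\end{abstract}

\begin{keyword}
Controlled invariance, systems over rings, time-delay systems,
disturbance decoupling, decidability
\end{keyword}

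\end{frontmatter}

\section{Introduction}

Most designs in the geometric approach to control begin with the same
computation. Given a set $\K$ of admissible states, one looks for the largest
subset $\K^*$ in which the state can be held forever. Over a field, a
fixed-point algorithm produces a decreasing sequence of subspaces
$\phi^k(\K)$, which reaches $\K^*$ after finitely many steps (see
\citet{wonham,basile}).

With other coefficients, the sequence can decrease forever. Three questions
then arise. Is its limit equal to $\K^*$? Can $\K^*$ be computed? Can one
decide whether the sequence stops? \citet{zorzenon} answer them for fully
actuated max-plus linear systems with precedence constraints, the third one
for the real vectors in the sequence. They also recall that the same
difficulty occurs for systems over rings. There the problem is older, going
back to \citet{hautus82}. Its main application is to time-delay systems, whose
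coefficients are polynomials with one variable for each independent delay (see
\citet{morse}).

Only partial answers have been available over rings. A procedure for finding
$\K^*$ over a principal ideal domain is given in \citet{conte94}. For general
Noetherian rings, there are algorithms for the maximal pre-controllability
submodule (\citet{assan}) and the maximal reachability submodule
(\citet{schmale}), but these are different objects. Reviewing the subject,
\citet[Section~2]{katz} describes the general computation of $\K^*$ as a
difficult problem. He also warns that the limit of the sequence may differ
from $\K^*$, and that even over a principal ideal domain one may need to take
several limits. We are not aware of an algorithm for $\K^*$ that covers systems
with two noncommensurate delays. As for disturbance decoupling,
\citet{conte95} treat static feedback for injective systems, and dynamic
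feedback over principal ideal domains.

This paper answers the three questions over rings, with no assumption on the
system or on the submodule $\K$.
\begin{itemize}
\item Over any commutative Noetherian ring, the limit is $\K^*$, so a second
limit is never needed (Theorem~\ref{th:limit}). The sequence stops exactly when
a certain module has no associated prime of a type that we call fractional
(Theorem~\ref{th:convergence}).
\item Over any finitely presented commutative algebra over $\Z$, $\Q$, or a
finite field, $\K^*$ is computable and termination is decidable
(Theorem~\ref{th:algorithm}). Disturbance decoupling by dynamic state feedback
is decidable too (Theorem~\ref{th:dynamic}).
\item Disturbance decoupling by static state feedback is undecidable over the
polynomial ring in two variables over any field of characteristic zero, even
for integer data (Theorem~\ref{th:static}).
\end{itemize}
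The description of controlled invariance by generating series is due to
\citet{hautus80,hautus82}. The module that we use is the cokernel of a system
matrix, in the spirit of the zero module of \citet{wyman}, and the commutative
algebra applied to it is classical. The new step is to identify the fixed-point
iterates with a filtration of this module. The decreasing sequence can then be
replaced by an increasing one, which must stop.

Section~\ref{se:2} collects the algebraic tools. Section~\ref{se:3} answers the
three questions, and Section~\ref{se:4} turns to feedback.
Section~\ref{se:5} contains examples, one of which shows that the usual
operations of the geometric approach cannot suffice to compute $\K^*$.
Section~\ref{se:6} lists what remains open.

\subsection*{Notation}

We write $\N=\{1,2,\dots\}$ and $\No=\N\cup\{0\}$. Rings are commutative with
identity, and $I$ is an identity matrix. For a submodule $\X\subseteq R^n$,
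$\X[\gamma]$ is the set of polynomials in $\gamma$ with coefficients in $\X$.
The coefficient of $\gamma^j$ in $\xi$ is $\xi_j$. The ideal generated by $a$
and $b$ is $(a,b)$.

\section{Preliminaries}\label{se:2}

\subsection{Modules and associated primes}

Let $P$ be a Noetherian ring and $\M$ a finitely generated $P$-module. A prime
ideal is \emph{associated} with $\M$ if it is the annihilator $\Ann(\mu)$ of
some $\mu\in\M$. The set of these primes is $\Ass\M$. We use the following
facts (see \citet[Chapter~3 and Corollary~5.4]{eisenbud}).
\begin{itemize}
\item[(A1)] The set $\Ass\M$ is finite. For every submodule $\cN$,
\[
\Ass\cN\subseteq\Ass\M\subseteq\Ass\cN\cup\Ass(\M/\cN).
\]
If an element of $P$ lies in every prime of $\Ass\M$, then one of its powers
annihilates $\M$.
\item[(A2)] (Primary decomposition.) There are quotients $\M(\p)$ of $\M$, one
for each $\p\in\Ass\M$, such that $\M\to\bigoplus_\p\M(\p)$ is injective. A
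power of $\p$ annihilates $\M(\p)$, and every element outside $\p$ acts
injectively on $\M(\p)$.
\item[(A3)] (Krull's intersection theorem.) For every $\gamma\in P$, some
element of $1+\gamma P$ annihilates $\bigcap_k\gamma^k\M$.
\end{itemize}
For a submodule $\cZ\subseteq P^n$ and $\sigma\in P$, let
$\cZ:\sigma=\{p\in P^n\mid\sigma p\in\cZ\}$. The sequence $\cZ:\sigma^j$ is
increasing, hence eventually constant. Its final value is the
\emph{saturation} $\cZ:\sigma^\infty$.

\subsection{Effective rings}

We call a ring \emph{effective} if it is given as
\[
R=\Bbbk[\delta_1,\dots,\delta_\nu]/J,
\]
where $\Bbbk$ is $\Z$, $\Q$, or a finite field, and $J$ is an ideal with given
generators. Every finitely generated commutative ring can be presented in this
way. If $R$ is effective, then it is Noetherian and $R[\gamma]$ is effective.

Over an effective ring, Gr\"obner bases allow us to solve linear systems, and
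to compute kernels, intersections, quotients, and saturations of submodules of
free modules. They also give $\cZ\cap R^n$ for a submodule
$\cZ\subseteq R[\gamma]^n$, by elimination (see
\citet[Chapters~3 and~4]{adams}). Moreover, the associated primes of $R/J'$ can
be computed for every ideal $J'$ (see \citet{seidenberg,gianni}). The extension
to modules is standard, and we recall it for completeness.

\begin{lem}\label{le:ass}
If $P$ is effective and $\M=P^n/\cZ$, then $\Ass\M$ is computable from
generators of $\cZ$.
\end{lem}
\begin{pf}
Let $\M_j$ be generated by the classes of the first $j$ unit vectors. Then
$\M_j/\M_{j-1}\cong P/J_j$ for a computable ideal $J_j$. By (A1), $\Ass\M$ is
contained in the finite set $\bigcup_j\Ass(P/J_j)$.

For a prime $\p$ in this set, compute generators $\mu_i$ of
$\{\mu\in\M\mid\p\mu=0\}$. If $\p\in\Ass\M$, then
$\bigcap_i\Ann(\mu_i)\subseteq\p$. Conversely, if this inclusion holds, then
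some $\Ann(\mu_i)$ is contained in the prime $\p$, and so equals $\p$. The
inclusion can be tested.\hfill$\blacksquare$
\end{pf}

\section{Problem statement and solution}\label{se:3}

\subsection{The problem}

Let $R$ be a ring, $A\in R^{n\times n}$, and $B\in R^{n\times m}$. Consider the
system
\begin{equation}\label{eq:system}
(\forall k\in\N)\quad x(k+1)=Ax(k)+Bu(k).
\end{equation}
A submodule $\X\subseteq R^n$ is \emph{controlled invariant} if
$A\X\subseteq\X+\Ima B$. Given a submodule $\K\subseteq R^n$, let $\K^*$ be the
set of states $x(1)$ from which some input sequence keeps $x(k)$ in $\K$ for
all $k$. This is the maximal controlled invariant submodule of $\K$.

The fixed-point algorithm iterates the map
\[
\phi(\X)=\X\cap A^{-1}(\X+\Ima B),
\]
starting from $\phi^0(\K)=\K$. By induction, $\phi^k(\K)$ is the set of states
$x(1)$ for which some inputs give $x(1),\dots,x(k+1)\in\K$. Therefore,
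\[
\K^*\subseteq\phi^\infty(\K)\coloneqq\bigcap_{k\in\No}\phi^k(\K).
\]
The algorithm \emph{terminates} if $\phi^{k+1}(\K)=\phi^k(\K)$ for some $k$.
Equivalently, $\phi^k(\K)=\K^*$ for some $k$.

Our task is to compare $\phi^\infty(\K)$ with $\K^*$, to compute $\K^*$, and to
decide termination. In the rest of this section, $R$ is Noetherian.

\subsection{Equivalent formulation}

Write $\K=\Ima G$ for a matrix $G$ over $R$. Let $\cZ\subseteq R[\gamma]^n$ be
generated by the columns of
$\begin{bmatrix}(I-\gamma A)G&-\gamma B\end{bmatrix}$, that is,
\[
\cZ=\{(I-\gamma A)\xi-\gamma B\upsilon\mid
\xi\in\K[\gamma],\ \upsilon\in R[\gamma]^m\}.
\]
We call $\M=R[\gamma]^n/\cZ$ the \emph{system module}, and write $[p]$ for the
class of $p$. The coefficients of $(I-\gamma A)\xi-\gamma B\upsilon$ are
\begin{equation}\label{eq:coefficients}
\xi_0,\qquad \xi_j-A\xi_{j-1}-B\upsilon_{j-1}\quad(j\geq1).
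\end{equation}
Thus the coefficient of $\gamma^j$, $j\geq 1$, vanishes exactly when $\xi$ and
$\upsilon$ obey the $j$-th step of \eqref{eq:system}.

\begin{lem}\label{le:filtration}
For all $k\in\No$,
\[
\phi^k(\K)=\{x\in R^n\mid[x]\in\gamma^{k+1}\M\}.
\]
\end{lem}
\begin{pf}
We have $[x]\in\gamma^{k+1}\M$ if and only if
$x\equiv(I-\gamma A)\xi-\gamma B\upsilon$ modulo $\gamma^{k+1}$, for some
$\xi\in\K[\gamma]$ and $\upsilon\in R[\gamma]^m$. By \eqref{eq:coefficients},
this says that $\xi_0,\dots,\xi_k$ is a trajectory in $\K$ starting at
$x$.\hfill$\blacksquare$
\end{pf}

The next lemma extends this description to polynomial vectors.

\begin{lem}\label{le:shift}
Let $p\in R[\gamma]^n$ have degree at most $\ell$, and let $k\in\No$. If
$[p]\in\gamma^{\ell+k+2}\M$, then $[p]=\gamma^{\ell+1}[x]$ for some
$x\in\phi^k(\K)$.
\end{lem}
\begin{pf}
Write $p\equiv(I-\gamma A)\xi-\gamma B\upsilon$ modulo $\gamma^{\ell+k+2}$,
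with $\xi\in\K[\gamma]$. Since $p_j=0$ for $j>\ell$, the vectors
$\xi_\ell,\dots,\xi_{\ell+k+1}$ form a trajectory in $\K$. Hence
$x\coloneqq\xi_{\ell+1}=A\xi_\ell+B\upsilon_\ell$ belongs to $\phi^k(\K)$.
Let $\xi'$ and $\upsilon'$ be the truncations of $\xi$ and $\upsilon$ to degree
$\ell$. Then
\[
(I-\gamma A)\xi'-\gamma B\upsilon'=p-\gamma^{\ell+1}x,
\]
and the left-hand side lies in $\cZ$.\hfill$\blacksquare$
\end{pf}

\subsection{The solution}

We divide the prime ideals $\p$ of $R[\gamma]$ into four classes:
\begin{itemize}
\item $\p$ is \emph{integral} if it contains a polynomial with constant term
$1$;
\item $\p$ is \emph{infinite} if $\gamma\in\p$;
\item $\p$ is \emph{constant} if $\p=(\p\cap R)[\gamma]$;
\item $\p$ is \emph{fractional} in all other cases.
\end{itemize}
The names refer to the forward shift $z=\gamma^{-1}$ in the fraction field of
$R[\gamma]/\p$. For an integral prime, $z$ satisfies a monic equation over
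$R/(\p\cap R)$. For a fractional prime, it satisfies a nontrivial equation, but
no monic one.

For every integral prime $\p\in\Ass\M$, choose $\sigma_\p\in\p$ with constant
term $1$. Let $\sigma$ be the product of these polynomials, with $\sigma=1$ if
there are none.

\begin{thm}\label{th:limit}
Let $R$ be a commutative Noetherian ring. For all $A$, $B$, and $\K$,
\begin{equation}\label{eq:formula}
\phi^\infty(\K)=\K^*=R^n\cap(\cZ:\sigma^\infty).
\end{equation}
\end{thm}
\begin{pf}
We know that $\K^*\subseteq\phi^\infty(\K)$, and we close the circle with two
more inclusions.

Let $\cN=\bigcap_k\gamma^k\M$. By (A3), some polynomial $s$ with constant term
$1$ annihilates $\cN$. Every prime associated with $\cN$ contains $s$, so it is
integral. It is also associated with $\M$, so it contains $\sigma$. By (A1),
$\sigma^j\cN=0$ for some $j$. If $x\in\phi^\infty(\K)$, then $[x]\in\cN$ by
Lemma~\ref{le:filtration}, and thus $\sigma^jx\in\cZ$.

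Now let $x\in R^n$ satisfy
\[
\sigma^jx=(I-\gamma A)\xi-\gamma B\upsilon
\]
for some $j$, with $\xi\in\K[\gamma]$. The polynomial $\sigma$ is invertible in
$R[[\gamma]]$, because its constant term is $1$. The coefficients of
$\sigma^{-j}\xi$ are $R$-linear combinations of those of $\xi$, so they lie in
$\K$. By \eqref{eq:coefficients}, they form an infinite trajectory starting at
$x$, with inputs given by $\sigma^{-j}\upsilon$. Hence
$x\in\K^*$.\hfill$\blacksquare$
\end{pf}

Example~\ref{ex:nonnoetherian} shows that the first equality can fail if $R$
is not Noetherian. We now characterize termination.

\begin{thm}\label{th:convergence}
Let $R$ be a commutative Noetherian ring. The fixed-point algorithm terminates
if and only if no prime associated with $\M$ is fractional.
\end{thm}
\begin{pf}
\emph{Necessity.} Suppose that $\phi^k(\K)=\K^*$. Let $\p=\Ann([p])$ be an
associated prime that is neither infinite nor constant. We show that it is
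integral.

As $\p$ is not constant, it contains a polynomial with a coefficient outside
$\p\cap R$. Delete the terms whose coefficients lie in $\p\cap R$, and divide
by the largest possible power of $\gamma$. The result still lies in $\p$,
because $\p$ is prime and $\gamma\notin\p$. It has the form $a-\gamma r$, with
$a\in R\setminus\p$ and $r\in R[\gamma]$.

Let $\ell$ bound the degree of $p$, and put $h=\ell+k+2$. The vector $a^hp$ has
degree at most $\ell$, and
\[
[a^hp]=\gamma^hr^h[p]\in\gamma^h\M.
\]
Lemma~\ref{le:shift} gives $[a^hp]=\gamma^{\ell+1}[x]$ with
$x\in\phi^k(\K)=\K^*$. By Theorem~\ref{th:limit}, $\sigma^j[x]=0$ for some $j$.
Hence $\sigma^ja^h\in\p$. Since $a\notin\p$, we get $\sigma\in\p$, so $\p$ is
integral.

\emph{Sufficiency.} Suppose that no associated prime is fractional, and
consider the quotients $\M(\p)$ from (A2). We claim that, if $\p$ is infinite
or constant, then for all large $k$ every $x\in\phi^k(\K)$ has image zero in
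$\M(\p)$. By Lemma~\ref{le:filtration}, this image lies in
$\gamma^{k+1}\M(\p)$.

If $\p$ is infinite, the claim holds because a power of $\gamma$ annihilates
$\M(\p)$.

Let $\p=\q[\gamma]$ be constant, and let $\M'$ be the localization of $\M(\p)$
at $R\setminus\q$. These elements act injectively, so $\M(\p)$ embeds in $\M'$.
The module $\M'$ is finitely generated over $R_\q[\gamma]$, and is annihilated
by some power $\q^e$. By (A3), a polynomial in $R_\q[\gamma]$ with constant
term $1$ annihilates $\bigcap_k\gamma^k\M'$. After clearing denominators, this
polynomial lies in $R[\gamma]$ and has its constant term outside $\q$. It is
therefore outside $\p$, and acts injectively on $\M'$. Consequently,
\begin{equation}\label{eq:separated}
\bigcap_k\gamma^k\M'=0.
\end{equation}
Let $\cL\subseteq\M'$ be the $R_\q$-submodule generated by the image of $R^n$.
It is finitely generated over the Artinian ring $R_\q/\q^eR_\q$. The decreasing
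sequence of $R_\q$-modules $\cL\cap\gamma^k\M'$ is thus eventually constant,
and its final value is zero by \eqref{eq:separated}. This proves the claim.

There are finitely many associated primes, so one $k$ works for all the
infinite and constant ones. Moreover, one power $\sigma^j$ annihilates $\M(\p)$
for all the integral ones. If $x\in\phi^k(\K)$, then $\sigma^j[x]$ vanishes in
every $\M(\p)$, and hence in $\M$. Theorem~\ref{th:limit} gives
$x\in\K^*$.\hfill$\blacksquare$
\end{pf}

Over a field there are no fractional primes, and we recover the classical
termination result. For effective rings, both theorems become algorithms.

\begin{thm}\label{th:algorithm}
There is an algorithm that, given an effective ring $R$, matrices $A,B$, and
generators of $\K$, computes generators of $\K^*$ and decides whether the
fixed-point algorithm terminates.
\end{thm}
\begin{pf}
Proceed as follows.
\begin{enumerate}
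\item Compute $\Ass\M$ by Lemma~\ref{le:ass}.
\item Classify each associated prime $\p=(g_1,\dots,g_r)$. It is infinite if
$\gamma\in\p$. It is constant if all coefficients of all $g_i$ lie in $\p$. It
is integral if $\sum_ia_ig_i(0)=1$ has a solution with $a_i\in R$, in which
case set $\sigma_\p=\sum_ia_ig_i$.
\item Report termination if and only if no prime is fractional.
\item Compute $\cZ:\sigma^j$ for $j=0,1,\dots$ until two consecutive modules
agree, and intersect the result with $R^n$.
\end{enumerate}
Every step is effective by Section~\ref{se:2}. The sequence in the last step is
increasing, so it stops, and its final value is $\cZ:\sigma^\infty$. The
outputs are correct by Theorems~\ref{th:limit}
and~\ref{th:convergence}.\hfill$\blacksquare$
\end{pf}

\begin{rem}\label{re:field}
Delay systems are usually studied over
$\mathbb{R}[\delta_1,\dots,\delta_\nu]$. Suppose that the data have rational
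coefficients, and let $\F$ be any field containing $\Q$. Expand a vector over
$\F[\delta_1,\dots,\delta_\nu]$ along a basis of $\F$ over $\Q$. It lies in
$\phi^k(\K)$ if and only if each of its finitely many components lies in the
corresponding module over $\Q[\delta_1,\dots,\delta_\nu]$. By
Theorem~\ref{th:limit}, the same holds for $\K^*$. The generators and the
termination verdict computed over $\Q$ are therefore valid over $\F$.
\end{rem}

\section{Feedback interpretation}\label{se:4}

\subsection{Disturbance decoupling}

Add an unmeasured disturbance $w$ and an output $y$ to \eqref{eq:system}:
\begin{equation}\label{eq:disturbed}
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+Dw(k),\\
y(k)&=Cx(k).
\end{aligned}
\end{equation}
A \emph{dynamic state feedback} is a system
\[
\begin{aligned}
x_c(k+1)&=A_cx_c(k)+B_cx(k),\\
u(k)&=C_cx_c(k)+Fx(k),
\end{aligned}
\]
of any finite dimension, with matrices over $R$. It is \emph{static} if
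$u(k)=Fx(k)$. A feedback \emph{decouples} the disturbance if, from zero initial
states, $y$ vanishes for every $w$. In the static case, this means
\begin{equation}\label{eq:static}
(\forall j\in\No)\quad C(A+BF)^jD=0.
\end{equation}
The same algebraic conditions describe continuous-time systems with
noncommensurate delays, where each $\delta_i$ is a delay operator.

It is known that dynamic feedback is the natural way to implement controlled
invariance over rings (see \citet{conte95,ito}). In the next result we
parametrize controllers by their closed-loop responses, as is done over fields
in \citet{wang}.

\begin{thm}\label{th:dynamic}
Let $R$ be a commutative Noetherian ring. Consider the matrix-valued system
$X(k+1)=AX(k)+BU(k)$ and the submodule
\[
\K=\{X\in R^{n\times n}\mid CXD=0\}.
\]
Some dynamic state feedback decouples \eqref{eq:disturbed} if and only if
$I\in\K^*$. If $R$ is effective, this condition is decidable, and a decoupling
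feedback can be computed when one exists.
\end{thm}
\begin{pf}
Take a decoupling feedback. Let $X(k)$ and $U(k)$ map $x(1)$ to $x(k)$ and
$u(k)$ in the closed loop, when $x_c(1)=0$ and $w=0$. Then $X(1)=I$ and
$X(k+1)=AX(k)+BU(k)$. The impulse response from $w$ to $y$ consists of the
matrices $CX(k)D$, which must vanish. Hence $I\in\K^*$.

Conversely, let $I\in\K^*$. Theorem~\ref{th:limit} provides a polynomial $s$
with constant term $1$ and polynomial matrices $\Xi,\Upsilon$ such that
\begin{equation}\label{eq:bezout}
(I-\gamma A)\Xi-\gamma B\Upsilon=sI,\qquad C\Xi D=0.
\end{equation}
In particular, $\Xi_0=I$. The equations
\[
\begin{aligned}
v(k)&=x(k)-\textstyle\sum_{j\geq1}\Xi_jv(k-j),\\
u(k)&=\textstyle\sum_{j\geq0}\Upsilon_jv(k-j)
\end{aligned}
\]
define a dynamic state feedback, whose state consists of finitely many past
values of $v$. Identify each signal with its generating series, and take zero
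initial states. Then $x=\Xi v$, $u=\Upsilon v$, and
$(I-\gamma A)x-\gamma Bu=\gamma Dw$. By \eqref{eq:bezout}, $sv=\gamma Dw$.
Therefore $y=\gamma s^{-1}C\Xi Dw=0$.

If $R$ is effective, Theorem~\ref{th:algorithm} computes $\K^*$ and a suitable
power $s$ of $\sigma$. Then \eqref{eq:bezout} is a linear system over
$R[\gamma]$.\hfill$\blacksquare$
\end{pf}

By Remark~\ref{re:field}, the problem is also decidable over
$\mathbb{R}[\delta_1,\dots,\delta_\nu]$ for rational data.

\subsection{Static feedback}

Once generators $G^*$ of $\K^*$ are known, we can decide whether some static
feedback leaves $\K^*$ invariant, since $AG^*+BFG^*=G^*\Theta$ is linear in $F$
and $\Theta$. This does not settle \eqref{eq:static}, because a decoupling
feedback may preserve only a smaller submodule. In fact, no general procedure
exists.

\begin{thm}\label{th:static}
Let $R=\F[\delta_1,\delta_2]$, where $\F$ is any fixed field of characteristic
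zero, or let $R=\Z[\delta]$. Given matrices $A,B,C,D$ of polynomials with
integer coefficients, it is undecidable whether some matrix $F$ over $R$
satisfies \eqref{eq:static}. This holds even with a single disturbance, a
single output, and $A$ nilpotent.
\end{thm}

We treat the two rings together by writing $R=R_0[\delta]$. In the first case,
$R_0=\F[t]$ with $t=\delta_1$ and $\delta=\delta_2$. In the second case,
$R_0=\Z$ and $t=3$. Solvability in $R_0$ of polynomial equations with
coefficients in $\Z[t]$ is undecidable. This is proved by \citet{denef} in the
first case and by \citet{matiyasevich} in the second.

For $p,q\in R$, write $q\preceq p$ if $p\in(q,\delta^2)$. A \emph{divisibility
system} is a finite list of conditions $q_l\preceq p_l$, where $p_l$ and $q_l$
are affine functions of unknowns in $R$, with coefficients in $\Z[t,\delta]$.
We first show that these systems can express squaring. Part of the argument
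adapts an idea of \citet{robinson}, who recovered a product from two coprime
factors by means of divisibility.

\begin{lem}\label{le:divisibility}
Solvability of divisibility systems over $R$ is undecidable.
\end{lem}
\begin{pf}
Let $\bar p\in R_0$ be the constant term of $p$ with respect to $\delta$. The
condition $\delta q\preceq\delta p$ holds if and only if $\bar q$ divides
$\bar p$. In particular, $0\preceq\delta p$ expresses $\bar p=0$.

Let $X,Y$ be unknowns. Introduce new unknowns $E,c$ and the affine expressions
\begin{gather*}
b_1=1+tX,\qquad b_2=b_1+t,\\
b_3=1+t+(2t+t^2)X+t^2Y,\\
e=1+tE,\qquad a=te.
\end{gather*}
Note that $b_3-b_1b_2=t^2(Y-X^2)$. Impose the six conditions
\begin{gather}
\delta b_1\preceq\delta e,\qquad
\delta b_2\preceq\delta e,\qquad
\delta b_3\preceq\delta e,\label{eq:size}\\
\begin{gathered}
a\preceq c,\qquad a+\delta\preceq c+\delta b_1,\\
a+\delta b_2\preceq c+\delta b_3.
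\end{gathered}\label{eq:product}
\end{gather}
Suppose that $X,Y\in R_0$ and $Y=X^2$, so that $b_3=b_1b_2$. Since
$b_3\equiv1$ modulo $t$, we can choose $E$ such that $e=b_3$. With $c=ab_1$, all
six conditions hold.

Conversely, we show that every solution in $R$ satisfies $\bar Y=\bar X^2$. As
$t$ is not a unit, $\bar e\neq0$ and $\bar a\neq0$. By \eqref{eq:product},
there are $g,g',g''\in R$ such that, modulo $\delta^2$,
\begin{gather*}
c\equiv ag,\qquad c+\delta b_1\equiv(a+\delta)g',\\
c+\delta b_3\equiv(a+\delta b_2)g''.
\end{gather*}
Reduction modulo $\delta$ gives $\bar g=\bar g'=\bar g''$. Subtract the first
congruence from the other two, divide by $\delta$, and reduce again. We obtain
$\bar b_1\equiv\bar g$ and $\bar b_3\equiv\bar b_2\bar g$ modulo $\bar a$.
Hence
\begin{equation}\label{eq:divides}
t\bar e\ \text{ divides }\ \bar b_3-\bar b_1\bar b_2.
\end{equation}
The ideal $(\bar b_1,\bar b_2)$ contains $t$, and therefore also $1$. By
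\eqref{eq:size}, both $\bar b_1\bar b_2$ and $\bar b_3$ divide $\bar e$. In
$\F[t]$, their difference thus has degree at most $\deg\bar e<\deg(t\bar e)$.
In $\Z$, it has absolute value at most $2|\bar e|<|t\bar e|$. In both cases,
\eqref{eq:divides} forces the difference to be zero, so $\bar Y=\bar X^2$.

Using auxiliary unknowns and the identity $2XY=(X+Y)^2-X^2-Y^2$, any polynomial
equation over $R_0$ can be rewritten as a system of linear equations and
squarings. Replace each of these by the corresponding conditions above. A
solution of the equation in $R_0$ extends to a solution of the resulting
divisibility system. Conversely, a solution of that system reduces modulo
$\delta$ to a solution of the equation.\hfill$\blacksquare$
\end{pf}

\begin{pf}[Theorem~\ref{th:static}]
Take a divisibility system with $L$ conditions and unknown $f\in R^N$. Write it
as $q_l(\hat f)\preceq p_l(\hat f)$ for $l=1,\dots,L$, where $\hat f=(1,f)$ and
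$p_l,q_l$ are linear forms on $R^{N+1}$. Put $H=2L+2$.

We construct a system with inputs $u\in R^N$ and $v\in R$. Its state consists
of a scalar $\eta$, vectors $\theta_0,\dots,\theta_L\in R^{N+1}$, scalars
$\rho_1,\dots,\rho_L$, and the output $y$. For $l=1,\dots,L$, the dynamics are
\begin{align*}
\eta(k+1)&=w(k),\\
\theta_0(k+1)&=\delta^H\,(\eta(k),u(k)),\\
\theta_l(k+1)&=\delta^2\,\theta_{l-1}(k),\\
\rho_l(k+1)&=q_l(\theta_{l-1}(k)),\\
y(k+1)&=\textstyle\sum_{i=1}^Lp_i(\theta_i(k))+\delta^2v(k).
\end{align*}
The matrix $A$ is nilpotent. For a static feedback $F$, let
$x^{(j)}=(A+BF)^jD$. The only nonzero component of $x^{(0)}$ is $\eta=1$.

\emph{From a solution to a feedback.} Suppose that
$p_l(\hat f)=g_lq_l(\hat f)+\delta^2h_l$ for all $l$. Set
\[
u=f\eta,\qquad v=-\sum_{l=1}^L(g_l\rho_l+h_l\theta_{l,0}),
\]
where $\theta_{l,0}$ is the first entry of $\theta_l$. The only nonzero
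component of $x^{(1)}$ is $\theta_0=\delta^H\hat f$. By induction on
$l=1,\dots,L$, all components of $x^{(l+1)}$ vanish except
\begin{equation}\label{eq:stage}
\theta_l=\delta^{H+2l}\hat f,\qquad
\rho_l=\delta^{H+2l-2}q_l(\hat f).
\end{equation}
Indeed, in this state $\delta^2v=-\delta^{H+2l}p_l(\hat f)$, so the next output
is zero. Finally, $x^{(L+2)}=0$. Hence \eqref{eq:static} holds.

\emph{From a feedback to a solution.} Let $F$ satisfy \eqref{eq:static}, so
that $y=0$ in every $x^{(j)}$. Let $f$ be the input $u$ that $F$ assigns to
$x^{(0)}$. Again, the only nonzero component of $x^{(1)}$ is
$\theta_0=\delta^H\hat f$.

It follows that, for $j\geq1$, all entries of $x^{(j)}$ and $Fx^{(j)}$ are
divisible by $\delta^H$. Also, $\eta=0$ in these states. Thus, for $j\geq2$,
the component $\theta_0$ of $x^{(j)}$ is divisible by $\delta^{2H}$. The
dynamics of $\theta_l$ and $\rho_l$ now show that, modulo $\delta^{2H}$, the
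state $x^{(l+1)}$ is given by \eqref{eq:stage}, with all other components zero.

Since $2H\geq H+2l$, every entry of $x^{(l+1)}$ lies in the ideal
\[
\delta^{H+2l-2}\,(q_l(\hat f),\delta^2).
\]
So does the input $v$ that $F$ assigns to this state. The next output vanishes,
which gives
\[
\delta^{H+2l}p_l(\hat f)\in
\delta^{H+2l}(q_l(\hat f),\delta^2)+\delta^{2H}R.
\]
Cancel $\delta^{H+2l}$ and use $H-2l\geq2$. The result is
$q_l(\hat f)\preceq p_l(\hat f)$ for every $l$.

A decoupling static feedback therefore exists if and only if the divisibility
system is solvable. Lemma~\ref{le:divisibility} completes the
proof.\hfill$\blacksquare$
\end{pf}

\begin{rem}
A static feedback is a special dynamic one, and the dynamic problem is
decidable for these data. Hence the static problem remains undecidable on the
systems that can be decoupled by dynamic feedback.
\end{rem}

\section{Examples}\label{se:5}

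The first three examples use the system
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad
C=\begin{bmatrix}c_0&c_1&c_2\end{bmatrix},
\]
where $c_0,c_1,c_2$ generate the unit ideal of $R$. For an ideal $J$, let
$\K=\{x\mid Cx\in J\}$ and $h=c_2+c_1\gamma+c_0\gamma^2$. The matrix
$I-\gamma A$ is invertible over $R[\gamma]$, and the map
$p\mapsto C(I-\gamma A)^{-1}p$ induces an isomorphism
\[
\M\cong R[\gamma]/(J,\gamma h).
\]
It sends the class of $x\in R^3$ to that of
\begin{equation}\label{eq:class}
Cx+(c_0x_2+c_1x_3)\gamma+c_0x_3\gamma^2.
\end{equation}

\begin{exmp}
Let $R=\Q[\delta_1,\delta_2]$, $J=0$, and
$C=\begin{bmatrix}\delta_2&1+\delta_1\delta_2&\delta_1\end{bmatrix}$. Then
$h=(\delta_1+\gamma)(1+\delta_2\gamma)$. The associated primes are $(\gamma)$,
$(\delta_1+\gamma)$, and $(1+\delta_2\gamma)$. They are infinite, fractional,
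and integral, respectively.

By Theorem~\ref{th:convergence}, the fixed-point algorithm does not terminate.
Theorem~\ref{th:limit} applies with $\sigma=1+\delta_2\gamma$. It shows that
$x\in\K^*$ if and only if \eqref{eq:class} is a multiple of
$\gamma(\delta_1+\gamma)$. Comparing coefficients gives
\[
\K^*=R\begin{bmatrix}1&-\delta_2&\delta_2^2\end{bmatrix}^\intercal.
\]
\end{exmp}

\begin{exmp}
Let $R=\Q[\delta_1,\delta_2]$, $J=(\delta_2)$, and
$C=\begin{bmatrix}\delta_2&1&\delta_1\end{bmatrix}$. Over the fraction field of
$R$, the submodule $\K$ spans the whole space, so no constraint is visible
there. Nevertheless, the associated primes of $\M$ are $(\delta_2,\gamma)$ and
$(\delta_2,\delta_1+\gamma)$, and the second is fractional. The fixed-point
algorithm does not terminate, while \eqref{eq:formula} with $\sigma=1$ gives
$\K^*=R\times\delta_2R\times\delta_2R$.
\end{exmp}

\begin{exmp}
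This example explains why Theorem~\ref{th:algorithm} involves factorization.
Keep $C=\begin{bmatrix}\delta_2&1&\delta_1\end{bmatrix}$, but take $J=0$ and
let $R$ be the localization of $\Q[\delta_1,\delta_2]$ at the origin. The
polynomial $h=\delta_1+\gamma+\delta_2\gamma^2$ is irreducible, and $(h)$ is
fractional. Thus $\sigma=1$, and \eqref{eq:class} gives $\K^*=0$.

Over the completion $\hat R=\Q[[\delta_1,\delta_2]]$, Hensel's lemma provides a
root $\lambda$ of $\delta_2+\lambda+\delta_1\lambda^2$. The vector
$\begin{bmatrix}1&\lambda&\lambda^2\end{bmatrix}^\intercal$ then spans a
nonzero controlled invariant in $\K$.

The extension $R\to\hat R$ is faithfully flat. It therefore commutes with sums,
finite intersections, images, and preimages, and it preserves the outcome of
equality tests between submodules. A procedure that starts from $A,B,\K$ and
uses only these operations runs identically over the two rings. If it stops,
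its answer is wrong over at least one of them.
\end{exmp}

\begin{exmp}\label{ex:nonnoetherian}
The Noetherian assumption cannot be dropped from Theorem~\ref{th:limit}. Let
$\Gamma$ be the abelian group with generators $a_0,a_1,\dots$ and relations
$2a_0=0$ and $2^ka_k=a_0$ for $k\in\N$. The homomorphism
$a_k\mapsto2^{-k-1}\in\Q/\Z$ shows that $a_0\neq0$. The quotient of $\Gamma$ by
$\{0,a_0\}$ is $\bigoplus_k\Z/2^k\Z$. Let $R=\Z\oplus\Gamma$, where the product
of any two elements of $\Gamma$ is zero. Then $\bigcap_k2^kR=\{0,a_0\}$.

Consider the system $x_1(k+1)=x_2(k)$, $x_2(k+1)=u(k)$, with
$\K=\{x\mid x_1=2x_2\}$. Its trajectories in $\K$ satisfy
$x_2(k)=2x_2(k+1)$. The state $(0,a_0)$ lies in every $\phi^k(\K)$, because
$a_0=2^ka_k$. An infinite trajectory from this state would have
$x_2(2)\in\{0,a_0\}$ and $2x_2(2)=a_0$, which is impossible. Hence
$\phi^\infty(\K)\neq\K^*$.
\end{exmp}

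\section{Conclusions}\label{se:6}

Over a commutative Noetherian ring, the fixed-point algorithm has the correct
limit, and it fails to terminate exactly when the system module has a
fractional associated prime. Over effective rings, the maximal controlled
invariant submodule can be computed in either case. For systems with rational
coefficients and two noncommensurate delays, disturbance decoupling is
decidable with dynamic state feedback and undecidable with static state
feedback.

Several questions are not settled here. We give no complexity bound for
Theorem~\ref{th:algorithm}, and we impose no stability requirement on the
closed loop. Theorem~\ref{th:static} does not cover a single delay with
coefficients in a field. Finally, the proofs rely on subtraction and on the
ascending chain condition, so they do not apply to max-plus linear systems.

\end{document}
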